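# Query Complexity of Active Inverse Reinforcement Learning with Mis-specified Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the active inverse reinforcement learning (IRL) model of Krishnamurthy and Yin, an inverse learner requests the gradient of a reward $R$ at a point of $\mathbb R^N$. The gradient is evaluated at a Gaussian perturbation of that point, with standard deviation $\sigma$ per coordinate. This paper bounds the number of requests needed to sample from the density proportional to $\exp(R)$ in total variation. Polynomially many suffice for $\sigma\le N^{-1/4}$. The optimal number is $\exp(\widetilde\Theta(\sigma^2\sqrt N))$ from there to $\sigma\approx N^{-1/6}$, where it jumps to $\exp(\widetilde\Theta(\sigma^4N))$. Above the first threshold, the best Wasserstein error attainable with polynomially many requests is $\widetilde\Theta(\sigma^3\sqrt N)$. The algorithms allow noisy gradients and non-concave rewards. The lower bounds hold for every adaptive algorithm, even with exact gradients and strongly concave rewards.

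## I. Introduction

Adaptive IRL recovers the reward of a learning agent from the gradients that the agent computes. Krishnamurthy and Yin [1] do this by sampling from the Gibbs measure of the reward. In their active model [1, Sec. II-B3], the inverse learner may say where it wants a gradient, but the agent complies only approximately. They give a kernel algorithm and argue that, in fixed dimension, the mis-specification disappears as its step size and bandwidth vanish. We ask the quantitative question: *how many gradients does the best possible inverse learner need?*

### A. Forward and Inverse Learners

At time $k=1,\dots,n$, the inverse learner makes a query $\alpha_k\in\mathbb R^N$, using its past observations and its own randomness. The forward learner returns the pair

$$\theta_k=\alpha_k+\sigma v_k,\qquad G_k=\nabla R(\theta_k)+\xi_k. \tag{1}$$

Here $v_k$ is a fresh standard Gaussian vector, $\xi_k$ is gradient noise, and $\sigma$ is known. The inverse learner then outputs a point $\hat X$ whose law should be close to

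$$p(x)\propto\exp(R(x)).$$

The inverse temperature of [1] is absorbed into $R$.

We consider rewards with bounded Hessian whose Gibbs measure satisfies a log-Sobolev inequality. Let $n^*(N,\sigma)$ be the least $n$ for which some algorithm has total variation error at most $1/4$ throughout this class. Sec. III-A defines the class, and Corollary 4 is the formal version of the following statement.

**Informal Statement of Result.** *Let $\sigma=N^{-a}$. Up to logarithmic factors in the exponent,*

$$n^*(N,\sigma)=\begin{cases}N^{O(1)},& a\ge 1/4,\\ \exp(N^{1/2-2a}),&1/6<a<1/4,\\ \exp(N^{1-4a}),&0<a<1/6.\end{cases}\tag{2}$$

*Thus $\log n^*$ jumps from $N^{1/6}$ to $N^{1/3}$ at $a=1/6$. Vanishing Wasserstein error is attainable with polynomially many queries when $a>1/6$, and is unattainable when $a<1/6$.*

### B. Context and Discussion

(i) *The kernel algorithm.* The active algorithm of [1] weights $G_k$ by a kernel of bandwidth $\Delta$, divided by the density of $\theta_k$ given $\alpha_k$. For a Gaussian kernel, this weight has second moment $\big(\sigma^2/(\Delta\sqrt{2\sigma^2-\Delta^2})\big)^N$. This exceeds $1.5^N$ once $\Delta\le\sigma/2$. Result (2) shows how far an exponential cost in $N$ can be reduced.

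(ii) *Later work on adaptive IRL.* Finite-sample Wasserstein bounds for the passive algorithm appear in [2]. Malliavin calculus replaces the kernel in [3], for a forward learner that follows Langevin dynamics. We know of no earlier bounds on the optimal query complexity of (1).

(iii) *Query complexity of sampling.* When $\sigma=0$, polynomially many gradients suffice under a log-Sobolev inequality [4]. A recent preprint obtains $N^{o(1)}$ exact gradients for well-conditioned concave rewards [5]. The lower bounds in [6]–[9] treat exact, noisy or inexact replies, but the sampler controls the evaluation point. The oracles in [10], [11] return the score of a smoothed density at a noise level chosen by the sampler. Averaging (1) gives a smoothed gradient instead, at a noise level of at least $\sigma$.

(iv) *Origin of the methods.*
- The decomposition in Sec. II-B is that of the proximal sampler [12]. Its conditional laws are known to be nearly Gaussian at variance below $N^{-1/2}$ [13].
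- Our centering step is a Gaussian variational approximation. The accuracy of variational means is studied in [14].
- The upper bounds also use extrapolation as in population recovery [15], a linearization of Moser's transport [16], the wave-equation functional calculus [17], Girsanov's theorem as in [18], and directional medians [19].
- Sec. IV uses the second moment method familiar from spin glasses. Adaptive queries to Gaussian fields are also analyzed in [20].
- Sec. V starts from the cosine perturbation that [21] used to bound the step size of the Metropolis-adjusted Langevin algorithm.

### C. Organization

1. Sec. II explains the exponents informally and describes three algorithms.
2. Sec. III proves the upper bounds.
3. Secs. IV and V prove the two lower bounds and deduce (2).

## II. Informal Argument and IRL Algorithms

### A. Informal Derivation of (2)

This subsection is heuristic, and no proof relies on it. Add the ripple $\omega^{-2}\sum_i\cos(\omega x_i)$, which has bounded Hessian, to a quadratic reward. The ripple changes the log-density by fluctuations of size $\sqrt N/\omega^2$. It moves the mass by a distance $\sqrt N/\omega^3$.

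*Step I.* Accuracy in total variation requires resolving all frequencies up to $\omega^2\approx\sqrt N$. The perturbation in (1) damps frequency $\omega$ by $e^{-\sigma^2\omega^2/2}$. This suggests the cost $\exp(\sigma^2\sqrt N)$.

*Step II.* Take $\omega$ slightly above $1/\sigma$. The typical set of $p$ is then at distance $\sigma^3\sqrt N$ from the region where queries land, and a query reaches it with probability $\exp(-\sigma^4N)$. Once that distance is large, the reward can be altered on the typical set without changing any likely reply. This causes the jump.

### B. Three IRL Algorithms

Let $\gamma$ be the standard Gaussian law on $\mathbb R^N$, and let $Z,Z',Z_k$ denote independent draws from it. Put

$$\tau=2\sigma^2,\qquad \varepsilon=4\sigma^2,\qquad A=N\varepsilon^2=16\sigma^4N.$$

For $X\sim p$, let $p_\tau$ be the density of $Y=X+\sqrt\tau Z$, and let $s=\nabla\log p_\tau$. For any center $m$, the law of $(X-m)/\sqrt\tau$ given $Y=y$ is

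$$\rho\propto e^h\gamma,\qquad h(z)=R(m+\sqrt\tau z)-R(m)-z\cdot(m-y)/\sqrt\tau. \tag{3}$$

We call (3) the *local problem*. Integration by parts gives

$$s(y)=\mathbb E[\nabla R(X)\mid Y=y]=\frac{m-y}{\tau}+\frac{w}{\sqrt\tau},\qquad w=\mathbb E_\rho z=\mathbb E_\rho\nabla h. \tag{4}$$

All three algorithms run on two time scales. On the fast scale, given $y$, set $m_0=y$ and iterate

$$m_{j+1}=y+\tau\bar G_j. \tag{5}$$

Here $\bar G_j$ averages $N^5$ replies to independent queries of the form $m_j+\sigma Z$. The center $m=m(y)$ is the result of $\lceil3\log_2N\rceil$ iterations. On the slow scale, run

$$\boxed{Y_{k+1}=Y_k+\mu\,\hat s(Y_k)+\sqrt{2\mu}\,Z_k,\qquad \mu=N^{-3},\quad Y_0\sim\gamma} \tag{6}$$

for $CN^3\log N$ steps, where $\hat s$ is a freshly computed estimate of $s$. At the last iterate, compute a new center $m$ and an approximate sample $\hat Z$ from $\rho$. The output is $\hat X=m+\sqrt\tau\hat Z$.

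1. *Gaussian algorithm.* Use $\hat s(y)=(m-y)/\tau$ and $\hat Z\sim\gamma$.
2. *Transport algorithm.* Use the same $\hat s$, and obtain $\hat Z$ from (14).
3. *Filtered Langevin algorithm.* Obtain $\hat Z$ from (19), and also use (19) to estimate $w$ in (4).

## III. Convergence Analysis of the IRL Algorithms

*Notation.*
- TV, KL and $\mathcal W_1,\mathcal W_2$ denote total variation, relative entropy and Wasserstein distances. A random variable stands for its law. The relative Fisher information is $\mathcal I(q\|p)=\mathbb E_q|\nabla\log(q/p)|^2$.
- $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\gamma$ are the operator, Frobenius and $L^2(\gamma)$ norms.
- $\Pi_k$ projects onto Hermite polynomials of degree $k$. We write $\mathcal N=-\Delta+z\cdot\nabla=\sum_kk\Pi_k$ and $U_rF(z)=\mathbb EF(rz+\sqrt{1-r^2}Z)=\sum_kr^k\Pi_kF(z)$.
- A law $p$ satisfies LSI($\lambda$) if $\mathrm{KL}(q\|p)\le\frac\lambda2\mathcal I(q\|p)$ for all $q$.

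We use the following standard facts [22]. A density $e^{-F}$ with $\nabla^2F\succeq I/\lambda$ satisfies LSI($\lambda$). LSI($\lambda$) implies the Poincaré inequality with constant $\lambda$, Talagrand's inequality $\mathcal W_2^2\le2\lambda\,\mathrm{KL}$, and decay of KL at rate $e^{-2t/\lambda}$ along the Langevin diffusion. LSI constants add under convolution, and an $M$-Lipschitz map multiplies them by at most $M^2$.

### A. Assumptions

Fix $\Lambda\ge4$.

**(A1)** $R\in C^2$ and $\|\nabla^2R\|\le2$.

**(A2)** $p$ satisfies LSI($\Lambda$) and $\mathbb E_p|X|^2\le\Lambda N$.

**(A3)** Given $\theta_k$ and the past, the law of $\xi_k$ depends only on $\theta_k$. It has mean zero and $\mathbb E|\xi_k|^2\le\Lambda N$.

*Remarks.* The constant in (A1) fixes the unit of length. Assumption (A2) allows non-concave rewards. In this section, $c,C$ and $\sigma_0$ are positive constants depending only on $\Lambda$.

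### B. Main Result and Proof

**Theorem 1.** *Assume (A1)–(A3). Let $N$ be sufficiently large and $N^{-1/2}\le\sigma\le\sigma_0$.*

1. *The Gaussian algorithm uses at most $N^C$ queries and satisfies*
$$\mathcal W_2(\hat X,p)\le C\sigma^3\sqrt N,\qquad \mathrm{TV}(\hat X,p)\le C\sigma^2\sqrt N.$$
2. *For every integer $K\ge1$, the transport algorithm uses at most $N^Ce^{CK}$ queries and satisfies*
$$\mathrm{TV}(\hat X,p)\le C\sigma^3\sqrt N+C\sigma^2\sqrt N/K.$$
3. *Let $\sigma\ge N^{-1/4}$, $0<\delta\le1/100$ and $N\ge N_0(\Lambda,\delta)$. The filtered Langevin algorithm uses at most $\exp(C\delta^{-2}\sigma^4N\log^3N)$ queries and satisfies $\mathrm{TV}(\hat X,p)\le\delta+C\sigma$.*

**Proof.** Steps 1–2 prove Statement 1, Steps 3–4 prove Statement 2, and Steps 5–7 prove Statement 3.

**Step 1. Center the local problem.** Put $b=\mathbb E_\gamma\nabla h$. Since $\|\nabla^2h\|\le\varepsilon\le1/4$,

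$$\sum_kk\|\Pi_k\nabla h\|_\gamma^2=\mathbb E_\gamma\|\nabla^2h\|_F^2\le A,\qquad\|\nabla h\|_\gamma^2\le|b|^2+A. \tag{7}$$

The law $\rho$ satisfies LSI(2), and $\mathcal I(\gamma\|\rho)=\|\nabla h\|_\gamma^2$. Hence

$$\mathrm{KL}(\gamma\|\rho)\le|b|^2+A,\qquad \mathcal W_2(\gamma,\rho)\le2(|b|+\sqrt A),\qquad|w-b|\le2\varepsilon(|b|+\sqrt A). \tag{8}$$

The last inequality holds because $w$ and $b$ are means of the $\varepsilon$-Lipschitz function $\nabla h$. In particular, $|w|\le2|b|+2\varepsilon\sqrt A$.

The map $\Phi(m)=y+\tau\mathbb E\nabla R(m+\sqrt\tau Z)$ is $\varepsilon$-Lipschitz, and $\sqrt\tau\,b=\Phi(m)-m$. Recursion (5) reads $m_{j+1}=\Phi(m_j)+\tau e_j$, with $\mathbb E|e_j|^2\le CN^{-4}$. The corresponding values of $b$ therefore satisfy

$$|b_{j+1}|\le\varepsilon|b_j|+2\sqrt\tau|e_j|.$$

For $m_0=y$, (4) and (8) give $|b_0|\le C\sqrt\tau(|s(y)|+\sqrt N)$. At the final center, it follows that

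$$\mathbb E|b|^2\le C\tau N^{-4}(1+|s(y)|^2). \tag{9}$$

By (4), the estimate $\hat s(y)=(m-y)/\tau$ has error $|w|/\sqrt\tau$. Thus it satisfies

$$\mathbb E|\hat s(y)-s(y)|^2\le\eta^2+CN^{-4}|s(y)|^2 \tag{10}$$

with $\eta=C\sigma^3\sqrt N$.

**Step 2. Analyze the slow recursion.** Suppose (10) holds for some $\eta\in[N^{-1},C\sqrt N]$.

The conditional laws $p(\cdot\mid y)$ satisfy LSI($2\tau$), and their relative Fisher information is $|y-y'|^2/\tau^2$. So $y\mapsto p(\cdot\mid y)$ is 2-Lipschitz in $\mathcal W_2$. By (4), $s$ is 4-Lipschitz.

Integration by parts gives $\mathbb E_{p_\tau}s=0$ and $\mathbb E_{p_\tau}|s|^2\le4N$. By (A2), $|s(0)|^2\le CN$ and $p_\tau$ satisfies LSI($\Lambda+1$). Consequently,

$$\mathrm{KL}(\gamma\|p_\tau)\le CN,\qquad \mathbb E_q|s|^2\le C\big(N+\mathrm{KL}(q\|p_\tau)\big)\quad\text{for all }q.$$

Interpolate one step of (6) by $Y(t)=Y_k+t\hat s(Y_k)+\sqrt2W(t)$, where $W$ is an independent Brownian motion. The entropy inequality of [4], in the form for random drifts given in [23], states that

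$$\tfrac{d}{dt}\mathrm{KL}(Y(t)\|p_\tau)\le-\tfrac34\mathcal I(Y(t)\|p_\tau)+\mathbb E|\hat s(Y_k)-s(Y(t))|^2.$$

Write $\mathrm{KL}_k=\mathrm{KL}(Y_k\|p_\tau)$. For $t\le\mu$, we have $\mathbb E|Y(t)-Y_k|^2\le\mu^2\mathbb E|\hat s(Y_k)|^2+2N\mu$. So the last term is at most $C\eta^2+CN^{-4}\mathrm{KL}_k$. The LSI and Gronwall's inequality give

$$\mathrm{KL}_{k+1}\le(1-c\mu)\mathrm{KL}_k+C\mu\eta^2.$$

The last iterate $Y$ therefore has $\mathrm{KL}(Y\|p_\tau)\le C\eta^2$. An exact draw from $p(\cdot\mid Y)$ is then within $C\eta$ of $p$ in both TV and $\mathcal W_2$.

By (9), the last center satisfies $\mathbb E|b|^2\le C\tau N^{-3}\le A$. By (8), replacing the exact draw with $m+\sqrt\tau Z$ costs $C\sqrt A$ in TV and $C\sqrt{\tau A}$ in $\mathcal W_2$. This proves Statement 1.

Call a local problem *centered* if $|b|\le\sqrt A$. The last one is centered with probability at least $1-CN^{-3}$. Hence, for any local sampler,

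$$\mathrm{TV}(\hat X,p)\le C\eta+\sup_{\text{centered problems}}\mathrm{TV}(\hat Z,\rho). \tag{11}$$

In Steps 3–6 the local problem is centered, so $\|\nabla h\|_\gamma^2\le2A$.

**Step 3. Evaluate Hermite filters.** Let $a_0,\dots,a_K\in[-1,1]$. We construct a procedure that takes a point $z$, makes at most $N^2e^{CK}$ queries, and returns $\hat g(z)$ such that

$$\mathbb E\Big|\hat g(Z)-\sum_{k\le K}a_k\Pi_k\nabla h(Z)\Big|^2\le3Ae^{-2K}. \tag{12}$$

Put $M=5K$ and $r_j=j/(5M)$ for $0\le j\le M$. For a function $f$ of one variable, let $\sum_lf_lr^l$ be its interpolating polynomial at these nodes. Define weights $\beta_j$ by

$$\sum_j\beta_jf(r_j)=\sum_{l\le K}a_lf_l.$$

On the complex circle $|r|=1/5$, the moduli of the Lagrange basis polynomials sum to at most $(2M)^M2^M/M!\le(4e)^M$. Cauchy's estimates then give $\sum_j|\beta_j|\le e^{CK}$.

For $f(r)=r^k$, apply Hermite's remainder formula with the unit circle as contour. On $|r|=1/5$, the interpolation error is at most $\frac54\big(\frac{2/5}{4/5}\big)^{M+1}\le2^{-M}$, uniformly in $k$. Cauchy's estimates now give

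$$\Big|\sum_j\beta_jr_j^k-a_k1_{\{k\le K\}}\Big|\le\tfrac54\,5^K2^{-5K}\le e^{-K}\qquad\text{for all }k\ge0.$$

So $\sum_j\beta_jU_{r_j}\nabla h$ approximates the filter in (12) with squared $L^2(\gamma)$ error at most $2Ae^{-2K}$.

To estimate $U_r\nabla h(z)$ for $0\le r\le1/5$, make the query $m+\sqrt\tau(rz+\sqrt{1/2-r^2}\,Z')$. Since $\sigma^2=\tau/2$, the vector $\sqrt\tau G-(m-y)/\sqrt\tau$ is an unbiased estimate with total variance at most $CN$. Since $A\ge16/N$, averaging $N^2e^{CK}$ replies reduces the variance of the weighted sum to $Ae^{-2K}$. This proves (12).

**Step 4. Correct the Gaussian by a transport map.** Define

$$V=\int_0^1U_r\nabla h\,dr=\sum_{k\ge0}\frac{\Pi_k\nabla h}{k+1},\qquad T(z)=z+V(z).$$

Then $V=\nabla\mathcal N^{-1}(h-\mathbb E_\gamma h)$, so $z\cdot V-\operatorname{tr}\nabla V=h-\mathbb E_\gamma h$. Also $\nabla V=\int_0^1rU_r\nabla^2h\,dr$ has norm at most $\varepsilon/2$. Thus $T$ is a diffeomorphism with a 2-Lipschitz inverse.

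For a matrix $Q$, let $\nabla^2V[Q]$ be the vector with entries $\sum_{i,j}Q_{ij}\partial_k\partial_jV_i$. Symmetry of third derivatives and Gaussian integration by parts give

$$\nabla^2V[Q](z)=\int_0^1\frac{r^2}{\sqrt{1-r^2}}\,\mathbb E\big[\nabla^2h(rz+\sqrt{1-r^2}Z)\,QZ\big]dr.$$

Hence $|\nabla^2V[Q]|\le\varepsilon\|Q\|_F$.

The image of $\rho$ under $T^{-1}$ is proportional to $e^\Psi\gamma$. By the identity for $z\cdot V$, we may take

$$\Psi=h(z+V)-h(z)-\tfrac12|V|^2+\log\det(I+\nabla V)-\operatorname{tr}\nabla V.$$

Differentiating,

$$\nabla\Psi=\nabla h(z+V)-\nabla h(z)+\nabla V\big(\nabla h(z+V)-V\big)+\nabla^2V\big[(I+\nabla V)^{-1}-I\big].$$

Therefore $|\nabla\Psi|\le C\varepsilon(|V|+|\nabla h|+\sqrt A)$. The image measure satisfies LSI(8), so

$$\mathrm{KL}(T(Z)\|\rho)\le4\|\nabla\Psi\|_\gamma^2\le C\varepsilon^2A. \tag{13}$$

Let $\hat V$ be the estimate of Step 3 with $a_k=1/(k+1)$. By (7), the terms of $V$ of degree above $K$ have total squared norm at most $A/K^3$. So $\mathbb E|\hat V(Z)-V(Z)|^2\le CA/K^3$. The local sample is

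$$\hat Z=r\big(Z+\hat V(Z)\big)+\sqrt{1-r^2}\,Z',\qquad r=e^{-1/K}. \tag{14}$$

We compare it with $\rho$ in three stages.

First replace $\hat V$ by $V$. Conditionally on $Z$ and $\hat V(Z)$, this shifts a Gaussian of variance at least $c/K$. The cost in TV is at most $C\sqrt K\,\mathbb E|\hat V-V|\le C\sqrt A/K$.

Next replace $T(Z)$ by a sample from $\rho$. By (13), this costs $C\varepsilon\sqrt A$.

The resulting density is $U_rf$, where $f=d\rho/d\gamma$, and $\|U_rf-f\|_{L^1(\gamma)}\le K^{-1}\|\mathcal Nf\|_{L^1(\gamma)}$. Now $\mathcal Nf=-f\,\mathcal Lh$, where $\mathcal L=\Delta+(\nabla h-z)\cdot\nabla$ is the Langevin generator of $\rho$. The integrated Bochner identity gives

$$\mathbb E_\rho(\mathcal Lh)^2=\mathbb E_\rho\big[\|\nabla^2h\|_F^2+\nabla h\cdot(I-\nabla^2h)\nabla h\big]\le CA.$$

Here we used $\mathbb E_\rho|\nabla h|^2\le CA$, which follows from (7) and the Wasserstein bound in (8).

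Altogether, $\mathrm{TV}(\hat Z,\rho)\le C\sqrt A(\varepsilon+1/K)$. Statement 2 follows from (11).

**Step 5. Prove a weighted approximation bound.** When $A$ is large, $\rho$ can be almost singular to $\gamma$. We therefore need a filter that stays accurate under a change of measure.

Let $\psi(x)=\exp(1-\cosh x)$. We claim that if $F$ is Lipschitz, $f>0$ is $\gamma$-integrable, and $\log f$ is $\Omega$-Lipschitz, then

$$\int\big|\psi(\sqrt{\mathcal N}/\Omega)F-F\big|^2f\,d\gamma\le\frac{C}{\Omega^2}\int|\nabla F|^2f\,d\gamma. \tag{15}$$

Truncating $f$ from above preserves the hypothesis, so we may assume $f$ is bounded. By density in $H^1(\gamma)$, we may then assume $F$ is a polynomial.

Put $u(t)=\cos(t\sqrt{\mathcal N})F$ and $E(t)=\int(|\partial_tu|^2+|\nabla u|^2)f\,d\gamma$. Since $\partial_t^2u=-\mathcal Nu$,

$$|E'(t)|=\Big|2\int\partial_tu\,\nabla u\cdot\nabla f\,d\gamma\Big|\le\Omega E(t).$$

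Hence $\|u(t)-F\|_{L^2(f\gamma)}\le|t|e^{\Omega|t|/2}\|\nabla F\|_{L^2(f\gamma)}$.

Shifting the Fourier integral of $\psi$ to the lines $\operatorname{Im}x=\pm1$ shows that $\psi(x)=\int\hat\psi(t)\cos(tx)\,dt$, with $|\hat\psi(t)|\le Ce^{-|t|}$ and $\int\hat\psi=1$. Thus

$$\psi(\sqrt{\mathcal N}/\Omega)F-F=\int\hat\psi(t)\,\big(u(t/\Omega)-F\big)\,dt.$$

Minkowski's inequality proves (15).

**Step 6. Run Langevin dynamics with the filtered gradient.** Now $A\ge16$. We have $h(0)=0$ and $|\nabla h(z)|\le2\sqrt A+\varepsilon|z|$. Let $\tilde h(z)=h(z)\chi(|z|/\sqrt N)$, where $\chi$ is a fixed smooth cutoff equal to 1 on $[0,4]$ and to 0 on $[5,\infty)$. For small $\sigma_0$,

$$|\nabla\tilde h|\le B:=C\sqrt A\le\sqrt N,\qquad\|\nabla^2\tilde h\|\le C\varepsilon\le\tfrac12.$$

Consider the reference diffusion

$$d\zeta_t=(\nabla\tilde h(\zeta_t)-\zeta_t)\,dt+\sqrt2\,dW(t),\qquad\zeta_0\sim\gamma.$$

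Its semigroup $P_t$ is reversible for $\tilde\rho\propto e^{\tilde h}\gamma$. The density of $\zeta_t$ with respect to $\gamma$ is therefore $f_t=e^{\tilde h}P_te^{-\tilde h}$. Synchronous coupling does not increase distances, so $\log f_t$ is $2B$-Lipschitz.

Let $O_t\sim\gamma$ solve the same equation without $\nabla\tilde h$, with the same initial point and noise. Then $|\zeta_t-O_t|\le B$. Gaussian concentration, and Markov's inequality for $f_t(O_t)$, give

$$\mathbb P(|\zeta_t|>4\sqrt N)\le e^{-2N},\qquad\mathbb P\big(f_t(\zeta_t)>N^3e^{2B^2}\big)\le N^{-3}. \tag{16}$$

The first bound passes to $\tilde\rho$ as $t\to\infty$. By the LSI and Cauchy–Schwarz, $\mathrm{KL}(\tilde\rho\|\rho)\le\mathbb E_{\tilde\rho}|\nabla\tilde h-\nabla h|^2\le CNe^{-N}$. Also $\mathrm{KL}(\zeta_t\|\tilde\rho)\le e^{-t}B^2$. For $t_*=\lceil3\log N\rceil$, we obtain $\mathrm{TV}(\zeta_{t_*},\rho)\le C/N$.

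With $C_1$ a large constant, choose

$$\Omega=C_1\delta^{-1}\sqrt{A\log N}\ge2B,\qquad K=\lceil\Omega^2\log^2(4N)\rceil,\qquad g=\psi(\sqrt{\mathcal N}/\Omega)\nabla h.$$

By (15), for every $t$ and every unit vector $e$,

$$\mathbb E|(g-\nabla h)(\zeta_t)|^2\le CA/\Omega^2,\qquad\mathbb E|e\cdot(g-\nabla h)(\zeta_t)|^2\le C\varepsilon^2. \tag{17}$$

Let $\hat g$ be the estimate of Step 3 with $a_k=\psi(\sqrt k/\Omega)$. The omitted multipliers, for $k>K$, are at most $e^{1-2N}$. So (12) gives $\mathbb E|\hat g(Z)-g(Z)|^2\le N^{-10}e^{-2B^2}$. By (16) and Markov's inequality,

$$\mathbb P\big(|\hat g(\zeta_t)-g(\zeta_t)|>N^{-2}\big)\le2N^{-3}. \tag{18}$$

Let $\bar g_j$ be independent copies of the procedure $\hat g$, projected onto the ball of radius $B$. The local sample is $\hat Z=\hat\zeta_{t_*}$, where $\hat\zeta_0\sim\gamma$ and

$$d\hat\zeta_t=\big(\bar g_j(\hat\zeta_{j\mu})-\hat\zeta_t\big)dt+\sqrt2\,dW(t),\qquad j\mu\le t<(j+1)\mu. \tag{19}$$

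Each step of (19) is an explicit Gaussian update.

By (A3), each $\bar g_j$ can be represented as a function of its input and an independent random seed. Condition on the seeds and apply Girsanov's theorem, noting that the drift difference is bounded. After averaging over the seeds,

$$\mathrm{KL}(\zeta_{t_*}\|\hat Z)\le\frac14\sum_j\int_{j\mu}^{(j+1)\mu}\mathbb E|\nabla\tilde h(\zeta_t)-\bar g_j(\zeta_{j\mu})|^2dt\le Ct_*\Big(\frac A{\Omega^2}+\frac1{N^2}\Big).$$

For the second inequality, use (17) and $\mathbb E|\zeta_t-\zeta_{j\mu}|^2\le CN\mu$. Projection cannot increase the distance to $\nabla\tilde h$, and the exceptional events in (16) and (18) contribute at most $CB^2N^{-3}$.

For large $C_1$ and $N$, it follows that $\mathrm{TV}(\hat Z,\zeta_{t_*})\le\delta/2$ and $\mathrm{TV}(\hat Z,\rho)\le\delta$.

**Step 7. Improve the score estimate.** For a unit vector $e$, the Poincaré inequality gives $\operatorname{Var}_\rho(e\cdot\nabla h)\le2\varepsilon^2$. Combine this with (17), (18) and the TV bounds of Step 6. For a centered problem, a fresh copy of $\hat g$ and a large constant $C_2$,

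$$\mathbb P\big(|e\cdot(\hat g(\hat Z)-w)|>C_2\varepsilon\big)\le\tfrac1{10}.$$

Draw $CN$ independent copies of $\hat g(\hat Z)$. Take a $1/2$-net of the unit sphere with at most $5^N$ points. For each $e$ in the net, let $w_e$ be the median of the projections of the copies on $e$. By Hoeffding's inequality, with probability at least $1-e^{-N}$, every $w_e$ is within $C_2\varepsilon$ of $e\cdot w$.

Let $\hat w$ minimize $\max_e|e\cdot\hat w-w_e|$ over the ball of radius $3\sqrt A$. For a centered problem this ball contains $w$, so $|\hat w-w|\le4C_2\varepsilon$ on the event above. For an uncentered problem, (8) gives $|\hat w-w|\le6|b|$.

By (9), the estimate $\hat s=(m-y)/\tau+\hat w/\sqrt\tau$ satisfies (10) with $\eta=C\sigma$. The total number of queries is at most $N^Ce^{CK}$, and $K\le C\delta^{-2}\sigma^4N\log^3N$. Statement 3 follows from (11). ∎

## IV. Lower Bound from a Random Reward

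Both lower bounds use exact gradients, $\xi_k=0$, and the class $\mathcal R_0$ of smooth rewards with

$$\|\nabla^2R(x)+I\|\le\tfrac12,\qquad|\nabla R(x)+x|\le\sqrt N\qquad\text{for all }x.$$

These rewards satisfy (A1) and LSI(2). The identity $\mathbb E_p|X|^2=N+\mathbb E_p[X\cdot(\nabla R(X)+X)]$ gives $\mathbb E_p|X|^2\le4N$, so (A2) holds too. The constants in Theorems 2 and 3 are absolute.

### A. Main Result

**Theorem 2.** *Let $N\ge C$ and $\sigma\le1$, and suppose that*

$$\Gamma:=\frac{\sigma^4N}{\log^2(nN)\log N}\ge C.$$

*For every algorithm making $n$ queries, there is $R\in\mathcal R_0$ such that*

$$\mathrm{TV}(\hat X,p)\ge1-\frac CN-Ce^{-c\Gamma},\qquad\mathcal W_1(\hat X,p)\ge\frac{c\,\sigma^3\sqrt N}{\log^{3/2}(nN)\log N}.$$

*Remark.* The reward will contain three random fields, which take nearly equal values at a Gibbs sample. The algorithm's output can be close to only one evaluation point. One gradient does not allow it to match all three values.

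### B. Proof of Theorem 2

**Step 1. Separate the evaluation points.** Let $\ell=\sigma\sqrt N/1000$ and $\kappa(x)=\prod_i\cos(x_i/\ell)$. We claim that

$$\mathbb P\big(|\kappa(y+\sigma Z)|>1/100\big)\le e^{-N}\qquad\text{for every }y. \tag{20}$$

We have $|\cos t|\le\exp(-\operatorname{dist}(t,\pi\mathbb Z)^2/2)$. So $|\kappa(x)|>1/100$ implies $\sum_i\operatorname{dist}(x_i,\pi\ell\mathbb Z)^2\le10\ell^2$. At least half the coordinates are then within $\sigma/200$ of $\pi\ell\mathbb Z$.

When $\pi\ell\ge\sigma$, each coordinate of $y+\sigma Z$ has this property with probability at most $0.02$. Since $2^N(0.02)^{N/2}\le e^{-N}$, (20) follows.

**Step 2. Construct the reward.** With $C_3$ large and $c_1$ small, put

$$L=\lceil C_3\log(nN)\rceil,\qquad\nu=\frac{c_1\sigma^4N}{L^2\log N}.$$

Then $\nu$ is comparable to $\Gamma$. The hypothesis gives $100\le\nu\le N/6$ and $\log n\le L\le\sqrt N$.

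Let $S$ be a sum of $k$ independent uniform vectors in $\{-1,1\}^N$. Then $\kappa(x)^k=\mathbb E\cos(S\cdot x/\ell)$. Hence there are independent centered Gaussian trigonometric polynomials $H_1,H_2,H_3$ with

$$\mathbb E[H_j(x)H_j(x')]=\nu\,\kappa(x-x')^{jL}.$$

Set $H=H_1+H_2+H_3$ and $R(x)=-|x|^2/2+H(x)$.

For a unit vector $e$, we have $\mathbb E(S\cdot e)^2=k$ and $\mathbb E(S\cdot e)^4\le3k^2$. Thus $\partial_eH_j(x)$ has variance at most $3\nu L/\ell^2$, and $\partial_e^2H_j(x)$ has variance at most $27\nu L^2/\ell^4$.

These derivatives have degree at most $3L$ in each variable $x_i/\ell$. By Bernstein's inequality for trigonometric polynomials, their sup norms are at most twice their maximal moduli on a grid of $(20LN)^N$ points. Take a union bound over this grid and a $1/4$-net of directions. With probability at least $1/2$,

$$\sup\|\nabla^2H\|\le\frac{C\sqrt\nu\,L\sqrt{N\log N}}{\ell^2}\le\frac12,\qquad\max_j\sup|\nabla H_j|\le J:=\frac{C\sqrt{\nu L\log N}}{\sigma}\le\frac{\sqrt N}3.$$

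The final inequalities hold because $c_1$ is small. Call this event $\mathcal E$. On $\mathcal E$, we have $R\in\mathcal R_0$.

**Step 3. Locate the Gibbs measure.** Define

$$\mathcal G_t=\{x:\max_j|H_j(x)-\nu|\le t\nu\},\qquad\mathcal Z=\int e^Hd\gamma.$$

By conditioning, (20) also applies to $Z-Z'$. Therefore

$$\frac{\mathbb E\mathcal Z^2}{(\mathbb E\mathcal Z)^2}=\mathbb E\exp\Big(\nu\sum_j\kappa(Z-Z')^{jL}\Big)\le\exp(3\nu\,100^{-L})+e^{3\nu-N}\le1+\frac CN.$$

So $\mathcal Z\ge\mathbb E\mathcal Z/2$ with probability at least $1-C/N$.

For fixed $x$, tilting by $e^{H(x)}$ gives each $H_j(x)$ mean $\nu$ and variance $\nu$. Hence $\mathbb E\int_{\mathcal G_{0.01}^c}e^Hd\gamma\le6e^{-c\nu}\mathbb E\mathcal Z$. Combining the two bounds,

$$\mathbb E\,p(\mathcal G_{0.01}^c)\le C/N+Ce^{-c\nu}. \tag{21}$$

**Step 4. Locate the output.** Each $v_k$ is independent of the past. By (20), outside an event of probability $n^2e^{-N}\le C/N$,

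$$|\kappa(\theta_k-\theta_l)|\le1/100\qquad\text{for all }k\ne l. \tag{22}$$

Condition on the algorithm's randomness, the $v_k$, and the stacked replies $G=(G_1,\dots,G_n)$. These determine $\hat X$. Suppose (22) holds and all $|G_k|\le\sqrt N$. Both conditions depend only on the conditioned data, and the second holds on $\mathcal E$. We do not condition on $\mathcal E$ itself.

With the algorithm's randomness and the $v_k$ fixed, each $\theta_k$ is a function of earlier replies. By induction on $k$, the conditional law of the fields is that given by Gaussian regression at the realized points. Thus $H_j(\hat X)$ is conditionally Gaussian, with variance at most $\nu$ and mean

$$M_j=\Sigma_j^\top\Sigma^{-1}G.$$

Here $\Sigma$ is the covariance matrix of the gradients at those points. The vector $\Sigma_j$ has blocks

$$\Sigma_{j,k}=\nu jL\,\kappa_k^{jL-1}\,\nabla\kappa(\theta_k-\hat X),\qquad\kappa_k=\kappa(\theta_k-\hat X).$$

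The representation in Step 2 gives $|\nabla\kappa|\le1/\ell$ and $\|\nabla^2\kappa\|\le1/\ell^2$. The diagonal blocks of $\Sigma$ equal $\lambda I$, where $\lambda=6\nu L/\ell^2$. By (22), the other blocks have norm at most $3L\lambda\,100^{2-L}$. For large $C_3$, we therefore have

$$\|\lambda\Sigma^{-1}-I\|\le2^{1-L},\qquad|\Sigma_{j,k}|\le\tfrac12\lambda\ell\,|\kappa_k|^{L-1}.$$

Because $\kappa$ is a correlation function, (22) implies $\kappa_k^2+\kappa_l^2\le1.01$ for $k\ne l$. So if $k_*$ maximizes $|\kappa_k|$, every other index has $|\kappa_k|\le3/4$. Put $M_j^*=\lambda^{-1}\Sigma_{j,k_*}\cdot G_{k_*}$. Then

$$|M_j-M_j^*|\le2n\ell\sqrt N\,(3/4)^L\le1.$$

The formula for the blocks shows that $M_j^*=j\,\kappa_{k_*}^{(j-1)L}M_1^*$. Consequently,

$$4M_1^*M_3^*=3(M_2^*)^2.$$

Three numbers in $[0.95\nu,1.05\nu]$ cannot satisfy this identity. Hence $|M_j-\nu|\ge0.04\nu$ for some $j$, and the conditional probability that $\hat X\in\mathcal G_{0.02}$ is at most $2e^{-c\nu}$. It follows that

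$$\mathbb P\big(\mathcal E,\ \hat X\in\mathcal G_{0.02}\big)\le C/N+2e^{-c\nu}. \tag{23}$$

**Step 5. Fix a reward.** By (21), (23) and $\mathbb P(\mathcal E)\ge1/2$, some realization of the fields in $\mathcal E$ satisfies

$$p(\mathcal G_{0.01}^c)+\mathbb P(\hat X\in\mathcal G_{0.02})\le C/N+Ce^{-c\nu}\le\tfrac12.$$

This proves the TV bound. The sets $\mathcal G_{0.01}$ and $\mathcal G_{0.02}^c$ are at distance at least $\nu/(100J)$. Hence $\mathcal W_1(\hat X,p)\ge\nu/(200J)$, which is the stated Wasserstein bound. ∎

## V. Lower Bound from an Unreachable Typical Set

### A. Main Result

**Theorem 3.** *Suppose that*

$$\sigma\le c,\qquad\sigma^3\sqrt N\ge C\log^{3/2}(1/\sigma),\qquad\log n\le\frac{c\,\sigma^4N}{\log^2(1/\sigma)}.$$

*For every algorithm making $n$ queries, there is $R\in\mathcal R_0$ such that*

$$\mathrm{TV}(\hat X,p)\ge0.4,\qquad\mathcal W_1(\hat X,p)\ge\frac{c\,\sigma^3\sqrt N}{\log^{3/2}(1/\sigma)}.$$

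*This holds even if each reply includes $R(\theta_k)$ and all derivatives of $R$ at $\theta_k$.*

### B. Proof of Theorem 3

**Step 1. Separate the queries from the typical set.** Write $x=(x_0,x_1,\dots,x_d)$, where $d=N-1$. Put

$$\omega=\frac{3\sqrt{\log(1/\sigma)}}{\sigma},\qquad D=\frac{\sqrt d}{\omega^3},\qquad\pi_0=\exp\Big(-\frac{d}{3200\,\omega^4}\Big)=\exp\Big(-\frac{\omega^2D^2}{3200}\Big).$$

The hypotheses make $\omega$ and $D$ as large as needed, and give $n\pi_0\le0.05$. Define

$$R_0(x)=-\frac{|x|^2}2+\frac1{4\omega^2}\sum_{i=1}^d\cos(\omega x_i),\qquad u(x)=\frac{40\omega^2}{d}\sum_{i=1}^d\cos(\omega x_i).$$

The law $p_0\propto e^{R_0}$ is a product measure. Expanding the exponential, with $t=1/(4\omega^2)$, gives

$$\mathbb E_{p_0}\cos(\omega X_1)\ge e^{-t}(t/2-t^2)\ge\frac1{10\omega^2}.$$

So $\mathbb E_{p_0}u\ge4$. For any query $\alpha$, however,

$$\mathbb Eu(\alpha+\sigma Z)\le40\omega^2e^{-\omega^2\sigma^2/2}=40\omega^2\sigma^{9/2}\le1.$$

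Hoeffding's inequality yields

$$p_0(u<3)\le\pi_0,\qquad\mathbb P\big(u(\alpha+\sigma Z)\ge2\big)\le\pi_0. \tag{24}$$

**Step 2. Change the reward on the typical set.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,2]$ and 1 on $[3,\infty)$. Set

$$R_\pm(x)=R_0(x)\pm c_2D^2\,\chi(u(x))\sin(x_0/D).$$

We have $|\nabla u|\le40/D$ and $\|\nabla^2u\|\le40/D^2$. The added term thus has Hessian norm at most $Cc_2$ and gradient norm at most $Cc_2D$. For small $c_2$, both rewards belong to $\mathcal R_0$.

Let $p_\pm$ be their Gibbs measures, and let $\bar p_\pm$ be the measures obtained by replacing $\chi$ with 1. All four have density at most $e^{2D^2}$ with respect to $p_0$. By (24), each gives $\{u<3\}$ mass at most $e^{2D^2}\pi_0\le\sqrt{\pi_0}$. The laws $p_\pm$ and $\bar p_\pm$ agree conditionally on $\{u\ge3\}$, so $\mathrm{TV}(p_\pm,\bar p_\pm)\le2\sqrt{\pi_0}$.

Under $\bar p_+$, the coordinate $x_0$ has density proportional to $\exp(-x_0^2/2+c_2D^2\sin(x_0/D))$. Its mode is at least $c_2D/2$. By strong log-concavity, its second moment about the mode is at most 2. Chebyshev's inequality and symmetry give

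$$p_\pm(\pm x_0\ge c_2D/4)\ge0.95. \tag{25}$$

**Step 3. Compare the runs.** Run the algorithm on $R_0$, $R_+$ and $R_-$ with the same randomness. The three rewards coincide on the open set $\{u<2\}$. By (24), the runs coincide with probability at least $1-n\pi_0\ge0.95$.

Under $R_0$, one of the events $\{\hat X_0\le0\}$ and $\{\hat X_0\ge0\}$ has probability at least $1/2$. Suppose it is the first. Then $\mathbb P(\hat X_0\le0)\ge0.45$ under $R_+$. By (25), $\mathrm{TV}(\hat X,p_+)\ge0.4$ and $\mathcal W_1(\hat X,p_+)\ge c_2D/10$. In the other case, use $R_-$. ∎

### C. The Optimal Number of Queries

**Corollary 4.** *Define $n^*(N,\sigma)$ over all instances satisfying (A1)–(A3). Let $\sigma=N^{-a}$ with $a>0$ fixed, and let $N$ be sufficiently large.*

1. *If $a\ge1/4$, then $n^*\le N^C$.*
2. *If $1/6<a<1/4$, then $cN^{1/2-2a}/\sqrt{\log N}\le\log n^*\le CN^{1/2-2a}$.*
3. *If $a<1/6$, then $cN^{1-4a}/\log^2N\le\log n^*\le CN^{1-4a}\log^3N$.*
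4. *If $a<1/4$ and $C'\ge C$ is fixed, the minimax $\mathcal W_2$ error with $N^{C'}$ queries lies between $c'\sigma^3\sqrt N/\log^{5/2}N$ and $C\sigma^3\sqrt N$. Here $c'>0$ depends on $C'$.*

**Proof.** The inverse learner can increase $\sigma$ by perturbing its own queries, so Statement 1 reduces to $a=1/4$. The upper bounds in Statements 1 and 2 follow from Theorem 1(2) with $K=\lceil C\sigma^2\sqrt N\rceil$.

By Theorem 2, an error of at most $1/4$ forces $\Gamma\le C$. This is the lower bound in Statement 2.

Statement 3 combines Theorem 1(3), at $\delta=1/100$, with Theorem 3. Statement 4 combines Theorem 1(1) with Theorem 2. ∎

*Remark.* The jump occurs within a factor $O(\sqrt{\log N})$ in $\sigma$. At $\sigma=cN^{-1/6}$, Theorem 1(2) gives $\log n^*\le CN^{1/6}$. At $\sigma=CN^{-1/6}\sqrt{\log N}$, Theorem 3 gives $\log n^*\ge cN^{1/3}$.

## VI. Conclusions and Extensions

With polynomially many gradients, active IRL tolerates mis-specification up to $N^{-1/4}$ per coordinate in total variation and up to $N^{-1/6}$ in Wasserstein distance. No inverse learner improves either threshold by more than logarithmic factors. Beyond the first threshold, the transport and filtered Langevin algorithms attain the optimal exponents in (2).

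**Extensions.** The logarithmic gaps in Corollary 4 remain open, as does the behavior inside the transition window at $N^{-1/6}$. We counted queries only. The polynomial factors were not optimized, and the median computation in Sec. III searches a net of exponential size. For constant $\sigma$, Theorem 3 and monotonicity in $\sigma$ give a lower bound $e^{c(\sigma)N}$, but our upper bounds require $\sigma\le\sigma_0$.
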